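\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the Price of Distributional Robustness in Functional Representation and Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the worst-case conditional entropy in the strong functional representation lemma grows when one representation must serve a whole class of sources with bounded mutual information. We prove that this price is zero for every convex class on Polish alphabets, including Kullback--Leibler spheres, and that a single prefix code comes within one bit of the optimum. When the output distributions have a common dominating measure, recent results bound the price by $\log e$. We show that this constant is optimal, already for finite classes, and that without domination the price can be infinite for a weakly compact class. We then characterize the optimal asymptotic rate of robust lossy coding under arbitrary per-letter constraints, when either the class or the reconstruction alphabet is finite. This rate can be strictly smaller than the min-max rate function previously stated to be optimal. For finite alphabets and closed convex constraints that every source can meet, it equals the supremum of the individual rate functions.
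\end{abstract}

\section{Introduction}

A lossy code is usually designed before the statistics of the data are known precisely. Following Sakrison \cite{sakrison}, one models this by asking a single code to meet its fidelity requirements for every source in a class $\cS$. For a known source and general per-letter requirements, such as the perception constraint of \cite{blau}, Theis and Wagner \cite{theis} derived a coding theorem from the strong functional representation lemma (SFRL) of Li and El Gamal \cite{sfrl}. Serra, Stavrou and Kountouris \cite{ssk} extended this approach to classes. For a channel whose mutual information is at most $\bar I$ on $\cS$, they wrote the output $Y$ as one function of the input and an independent variable $Z$, with
\begin{align}
H(Y|Z)&\le \bar I+\log|\cS|+\log(\bar I+1)+4, \label{eq:old1}\\
H(Y|Z)&\le \bar I+\Gamma+\log(\bar I+\Gamma+1)+4, \label{eq:old2}
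\end{align}
for a finite class and for a Kullback--Leibler (KL) sphere of radius $\Gamma$, respectively. They also stated that, for finite classes, the optimal asymptotic rate is a min-max of mutual information, the robust information rate function (R-IRF).

The SFRL for a known source has since been sharpened. After the work of Hill et al.\ \cite{ring}, Li \cite{li26} and Flamich et al.\ \cite{fhal} proved that the Poisson functional representation is within $\log e$ bits of the best representation. This construction may be run with any dominating measure \cite{pairwise,fhal}. Hence these results already replace the penalties in \eqref{eq:old1} and \eqref{eq:old2} by a loss of at most $\log e$ relative to a designer who knows the source. We take this as our baseline (Lemma \ref{lem:base}). It leaves open whether any loss is necessary, and what happens without a dominating measure.

This paper answers both questions. For convex classes the worst-case cost does not grow at all (Theorem \ref{th:convex}), which is the optimal form of \eqref{eq:old2}. For finite classes the constant $\log e$ cannot be lowered (Theorem \ref{th:tight}). Without domination the loss can be infinite (Theorem \ref{th:infinite}). We use these results to bound the one-shot rate of an arbitrary class within $\log e$ bits (Theorem \ref{th:oneshot}). We then characterize the asymptotic rate when the class or the reconstruction alphabet is finite (Theorem \ref{th:asym}), and reduce it to a single-letter formula for finite alphabets and closed convex constraints that every source can meet (Theorem \ref{th:single}). This rate can lie strictly below the R-IRF, so the converse part of \cite[Theorem 5]{ssk} does not hold as stated (Example \ref{ex:bern}).

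\subsection{Notation}
Logarithms are in base 2, and $h_b$ is the binary entropy function. The alphabets $\cX,\cY$ are Polish, all maps and kernels are Borel, and $\cM(\cX)$ is the set of probability measures on $\cX$ with the weak topology. A class is a nonempty set $\cS\subseteq\cM(\cX)$, and $\conv\cS$ is the set of its finite mixtures. A source $\mu$ and a kernel $Q$ have joint law $\mu\otimes Q$, output law $\mu Q$ and mutual information $I(\mu,Q)$. We put $\bar I(\cS,Q)=\sup_{\mu\in\cS}I(\mu,Q)$. A subscript $\mu$ indicates the source under which an entropy or expectation is computed. A law that is not purely atomic has infinite entropy, and $\inf\emptyset=\infty$. Finally,
\[
\psi(t)\triangleq t+\log(t+4)+0.24 .
\]

\section{Preliminaries}

Throughout, the common randomness $Z$ takes values in a standard Borel space and is independent of the source. Its law does not depend on $\mu$.

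\begin{definition}\textit{(Representation)}
A pair $(Z,\phi)$ \emph{represents} $Q$ on $\cS$ if $Y=\phi(X,Z)$ satisfies $(X,Y)\sim\mu\otimes Q$ whenever $X\sim\mu\in\cS$. Let
\[
H^*(\cS,Q)\triangleq\inf_{(Z,\phi)}\ \sup_{\mu\in\cS}H_\mu(Y|Z),
\]
where the infimum is over such pairs. We write $H^*(\mu,Q)$ when $\cS=\{\mu\}$, and put
\[
\bar H(\cS,Q)\triangleq\sup_{\mu\in\cS}H^*(\mu,Q).
\]
If $\bar H(\cS,Q)<\infty$, the \emph{price of robustness} is the nonnegative difference $H^*(\cS,Q)-\bar H(\cS,Q)$.
\end{definition}

For a known source, the standard lower bound and \cite[Theorem 8]{li26} give
\begin{equation}
I(\mu,Q)\le H^*(\mu,Q)\le\psi(I(\mu,Q)). \label{eq:sfrl}
\end{equation}

Fidelity is specified by real functions $h_j$ of the joint law and levels $\theta_j$. We fix them and work with the set
\[
\cC\triangleq\{P\in\cM(\cX\times\cY): h_j(P)\le\theta_j\text{ for all }j\}.
\]

\begin{definition}\textit{(Robust code)}
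An $N$-block code consists of $Z$, an encoder $M=f(X^N,Z)\in\mathbb N$ and a decoder $Y^N=g(M,Z)$. It is \emph{admissible} if $P_{X_i,Y_i}\in\cC$ for every $i$ whenever $X^N$ is i.i.d.\ with marginal $\mu\in\cS$. The optimal rate is
\[
R_N\triangleq\frac1N\inf_{\text{admissible codes}}\ \sup_{\mu\in\cS}H_\mu(M|Z).
\]
\end{definition}

For a finite class, $R_1$ and $\limsup_N R_N$ are the infima of the one-shot and asymptotically achievable rates of \cite{ssk}.

We call $(\cS,Q)$ \emph{dominated} if some $\nu\in\cM(\cY)$ satisfies $\mu Q\ll\nu$ for all $\mu\in\cS$. This holds for every $Q$ if $\cY$ is countable. It also holds if all sources are absolutely continuous with respect to one probability measure, as in a countable class or a KL sphere. The next lemma restates results of \cite{li26,fhal} for classes, and we claim no novelty for it.

\begin{lemma}\label{lem:base}
Let $(\cS,Q)$ be dominated, with $I(\mu,Q)<\infty$ for all $\mu\in\cS$. Then some one-shot code represents $Q$ on $\cS$ and satisfies, for every $\mu\in\cS$,
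\begin{equation}
H_\mu(M|Z)\le\min\{H^*(\mu,Q)+\log e,\ \psi(I(\mu,Q))\}. \label{eq:base}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:base}.
\end{IEEEproof}

\section{Optimal Robust Functional Representation Lemmas}

An entropy bound allows the lossless code for $M$ to depend on $\mu$. Our first result does not need this freedom. A \emph{weighted code} is a one-shot code together with weights $w_m(Z)\ge0$ such that $\sum_m w_m(Z)\le1$. Its cost is
\[
L_\mu\triangleq\EE_\mu[-\log w_M(Z)]\ \ge\ H_\mu(M|Z).
\]
By Kraft's inequality, the weights give a prefix code that depends only on $Z$ and has expected length at most $L_\mu+1$ under every $\mu$.

\begin{theorem}\label{th:convex}(Exact robust SFRL)
Let $\cS$ be any class, $Q$ any kernel and $V=\bar H(\conv\cS,Q)$. Every weighted code that represents $Q$ on $\cS$ has $\sup_{\mu\in\cS}L_\mu\ge V$. If $V<\infty$, some such code attains equality. In particular, if $\cS$ is convex and $\bar I(\cS,Q)<\infty$, then
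\begin{equation}
H^*(\cS,Q)=\bar H(\cS,Q)\le\psi(\bar I(\cS,Q)). \label{eq:convex}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:convex}.
\end{IEEEproof}

The KL sphere $\{\mu:D_{KL}(\mu\|\mu_0)\le\Gamma\}$ is convex, so it incurs neither the term $\Gamma$ of \eqref{eq:old2} nor the term $\log e$ of \eqref{eq:base}. The theorem also covers Wasserstein balls and classes defined by moment constraints, whose sources need not have a common dominating measure. The idea of a minimax argument over the input law comes from Harsha et al.\ \cite{harsha}, who used it on finite alphabets to bound the simulation cost in terms of capacity. We obtain an attained equality on general alphabets by making the set of decoders compact.

For classes that are not convex, the baseline is sharp.

\begin{theorem}\label{th:tight}(Optimality of $\log e$)
For every integer $k\ge2$ and every $\epsilon>0$, there are finite alphabets, a kernel $Q$ and a finite class $\cS$ such that $H^*(\mu,Q)=I(\mu,Q)=\log k$ for all $\mu\in\cS$, while
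\[
H^*(\cS,Q)\ge\log k+(k-1)\log\frac{k}{k-1}-\epsilon .
\]
Hence the supremum of the price of robustness equals $\log e$, both over finite classes and over all dominated pairs.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:tight}.
\end{IEEEproof}

Each source in this example has a representation whose cost equals its mutual information. The entire excess is therefore caused by not knowing the source. We next show that domination cannot be replaced by weak compactness.

\begin{theorem}\label{th:infinite}(Failure without domination)
For every $\epsilon>0$, there are a kernel $Q$ on $\cX=\cY=\{0,1\}^{\mathbb N}$ and a weakly compact class $\cS$ with $\bar H(\cS,Q)\le\epsilon$, such that every representation of $Q$ on $\cS$ has $H_\mu(Y|Z)=\infty$ for some $\mu\in\cS$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:infinite}.
\end{IEEEproof}

A related question, on coupling distributions that have no common dominating measure, is raised in \cite{bavarian,pairwise}.

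\begin{remark}(Role of $\log|\cS|$)
The term $\log|\cS|$ in \eqref{eq:old1} can be necessary if one prefix code must serve all sources. For a finite class of point masses and the identity channel, $H^*(\cS,Q)=0$, whereas $V=\log|\cS|$ in Theorem \ref{th:convex}.
\end{remark}

\section{Robust Lossy Source Coding Theorems}

Let $\cL$ be the set of kernels $Q$ with $\mu\otimes Q\in\cC$ for all $\mu\in\cS$. The R-IRF of \cite{ssk} is $\bar R=\inf_{Q\in\cL}\bar I(\cS,Q)$. Let $\cL_d$ consist of those $Q\in\cL$ for which $(\cS,Q)$ is dominated, and put
\[
\bar R_d\triangleq\inf_{Q\in\cL_d}\bar I(\cS,Q),\qquad
R_H\triangleq\inf_{Q\in\cL_d}\bar H(\cS,Q).
\]
The restriction to $\cL_d$ lets us extend \cite[Theorems 3 and 4]{ssk} from finite classes to all classes.

\begin{theorem}\label{th:oneshot}
For every class $\cS$ and every constraint set $\cC$,
\begin{equation}
\bar R_d\le R_H\le R_1\le\min\{R_H+\log e,\ \psi(\bar R_d)\}, \label{eq:oneshot}
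\end{equation}
and $R_N\le\psi(N\bar R_d)/N$ for all $N$. The constant $\log e$ cannot be lowered. If $\cS$ is convex, then $R_1=R_H$ and $\bar R_d=\bar R$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:oneshot}.
\end{IEEEproof}

\begin{remark}(Infinite classes)
The extension to infinite classes was left open in \cite{ssk}. By Theorem \ref{th:oneshot}, $\limsup_N R_N\le\bar R$ for every convex class and every class whose sources have a common dominating measure. Weak compactness does not suffice. For the point masses on $[0,1]$ and the constraint $\EE|X-Y|\le0$, we have $\bar R=0$. Yet no admissible code exists, because the output laws of any code are dominated (Appendix \ref{app:oneshot}).
\end{remark}

A block code can do better than $\bar R$. Its encoder sees the other letters of the block, so the conditional law of $Y_i$ given $X_i$ may vary with the source. To describe this, let $K$ be a kernel from $\cX\times\cX^k$ to $\cY$, and define
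\[
K_\mu(\cdot|x)\triangleq\int K(\cdot|x,w)\,\mu^{k}(dw).
\]
We call $K$ \emph{feasible} if $\mu\otimes K_\mu\in\cC$ and $I(\mu^{k+1},K)<\infty$ for all $\mu\in\cS$.

\begin{definition}\textit{(Adaptive information rate function)}
\begin{equation}
\Rad\triangleq\inf\ \sup_{\mu\in\cS}\ \frac1T\sum_{t=1}^T I(\mu,K^t_\mu), \label{eq:rad}
\end{equation}
where the infimum is over $k\ge0$, $T\ge1$ and feasible kernels $K^1,\dots,K^T$.
\end{definition}

Restricting \eqref{eq:rad} to $k=0$ and $T=1$ gives $\bar R$. Formula \eqref{eq:rad} does not charge for the information that the output carries about the $k$ extra letters. The next theorem shows that this charge can be made to vanish without changing the per-letter laws at all. For this reason it needs no continuity or convexity of the constraints.

\begin{theorem}\label{th:asym}
For every $\cS$, $\cC$ and $N$, we have $R_N\ge\Rad$. If $\cS$ is finite or $\cY$ is finite, then
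\[
\lim_{N\to\infty}R_N=\Rad .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:asym}.
\end{IEEEproof}

Theorem \ref{th:asym} covers the whole setting of \cite[Theorem 5]{ssk}. When $\cS$ and $\cY$ are both infinite, we have only shown that the limit points of $R_N$ lie in $[\Rad,\bar R_d]$.

\section{Case Study: Convex Constraints}

In general, \eqref{eq:rad} involves unbounded $k$ and $T$. We now give a case where it has a single-letter form. The rate function of a known source is
\[
R(\mu)\triangleq\inf\{I(\mu,Q):\mu\otimes Q\in\cC\}.
\]

\begin{theorem}\label{th:single}
Let $\cX$ and $\cY$ be finite and let $\cC$ be closed and convex. Suppose that every $\mu\in\cM(\cX)$ is the first marginal of some element of $\cC$. Then, for every class $\cS$,
\[
\lim_{N\to\infty}R_N=\sup_{\mu\in\cS}R(\mu).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:single}.
\end{IEEEproof}

For a distortion constraint alone, conclusions of this kind are classical \cite{sakrison,ziv}. Theorem \ref{th:single} also covers constraints with empty interior, such as perfect realism $P_Y=P_X$, which the codes meet exactly for the unknown source.

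\section{Examples}

\begin{example}\label{ex:bern}
Let $\cS=\{\mathrm{Bern}(p),\mathrm{Bern}(1-p)\}$ with $0<p<1/2$, and require $\PP(X\ne Y)\le p$. By convexity and symmetry, the R-IRF is attained by a binary symmetric channel, and the best feasible crossover probability is $p$. Thus
\[
\bar R=h_b(2p(1-p))-h_b(p)>0,
\]
which is about $0.21$ bits for $p=0.1$.

Now let the encoder send the majority bit of $X^N$, with ties resolved as $0$, and let the decoder repeat it $N$ times. If $\hat p$ is the fraction of ones, each letter has distortion $\EE\min\{\hat p,1-\hat p\}\le p$ under both sources. Hence $R_N\le1/N$.

This contradicts the ``only if'' part of \cite[Theorem 5]{ssk}. The last step of that converse treats the conditional law of $Y_i$ given $X_i$ as a single kernel in $\cL$, although for $N>1$ it can depend on $\mu$.
\end{example}

\begin{example}
The gap also occurs for convex classes. Let $\cS$ be a KL sphere of positive radius around a nondegenerate Bernoulli source. Require $\PP(X\ne Y)\le D$ and $P_Y=P_X$. A binary kernel that preserves two distinct distributions is the identity, so $\bar R=\max_{\mu\in\cS}H(\mu)$ for every $D\ge0$. By Theorem \ref{th:single}, the optimal rate is $\sup_{\mu\in\cS}R(\mu)$. For $D\ge1/2$ it is zero, since an independent copy of $X$ meets both constraints.
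\end{example}

\appendices

\section{Proof of Lemma \ref{lem:base}}\label{app:base}

We use the following result \cite[eq.~(5), Corollary 5 and Theorem 8]{li26}. Suppose that $I(\mu,Q)<\infty$. Let $Z'=\{(Y_i,T_i)\}$ be a Poisson process with intensity $\mu Q\times\mathrm{Leb}$ on $\cY\times[0,\infty)$, and let $Y$ be the mark $Y_i$ of the point minimizing $T_i/\frac{dQ(\cdot|X)}{d\mu Q}(Y_i)$. Then $(X,Y)\sim\mu\otimes Q$, and $H(Y|Z')$ is at most the right side of \eqref{eq:base}.

Let $\nu$ dominate the output laws. Let $r(x,\cdot)$ be a jointly Borel density of the part of $Q(\cdot|x)$ that is absolutely continuous with respect to $\nu$. Take $Z=\{(Y_i,T_i)\}$ to be Poisson with intensity $\nu\times\mathrm{Leb}$, and let $Y$ be the mark of the point minimizing $T_i/r(X,Y_i)$. The encoder sends the least $m$ with $Y_m=Y$, or $m=1$ if there is no unique minimizer. This code does not depend on $\mu$, and $H_\mu(M|Z)=H_\mu(Y|Z)$.

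Fix $\mu\in\cS$ and put $q=d\mu Q/d\nu$. Discard the points with $q(Y_i)=0$ and map the others to $(Y_i,T_i/q(Y_i))$. The result is a Poisson process $Z'$ with intensity $\mu Q\times\mathrm{Leb}$. Since $I(\mu,Q)<\infty$, for $\mu$-almost every $x$ we have $r(x,\cdot)=q\,\frac{dQ(\cdot|x)}{d\mu Q}$ $\nu$-almost everywhere. The two rules therefore select the same point almost surely. As $Z'$ is a function of $Z$, we get $H_\mu(Y|Z)\le H_\mu(Y|Z')$, which proves \eqref{eq:base}.

\section{Proof of Theorem \ref{th:convex}}\label{app:convex}

A code that represents $Q$ on $\cS$ also does so on $\conv\cS$. Moreover, $L_\mu$ is affine in $\mu$ and $L_\mu\ge H_\mu(Y|Z)\ge H^*(\mu,Q)$. This gives the lower bound. Assume now that $V<\infty$. By a Borel isomorphism, we may take $\cY$ to be a Borel subset of $[0,1]$.

\emph{Step 1: a compact set of decoders.} Let $\mathcal K$ be the set of codebooks $\kappa=(y_m,w_m)_{m\ge1}\in([0,1]^2)^{\mathbb N}$ with $w_1\ge w_2\ge\cdots$ and $\sum_m w_m\le1$. It is compact and metrizable in the product topology. So is the closed set
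\[
\mathcal G=\{(\kappa,m,y): m=\infty\text{ or }y=y_m\}
\]
in $\mathcal K\times(\mathbb N\cup\{\infty\})\times[0,1]$. Define $\ell=-\log w_m$ on $\mathcal G$, with $\ell=\infty$ when $m=\infty$. Since $w_m\le1/m$, the function $\ell:\mathcal G\to[0,\infty]$ is lower semicontinuous (l.s.c.).

For $P\in\cM(\mathcal K)$ and $q\in\cM([0,1])$, let
\[
c(P,q)=\min_\gamma\int\ell\,d\gamma ,
\]
where $\gamma\in\cM(\mathcal G)$ has first marginal $P$ and third marginal $q$. The set of such $\gamma$ is compact and contains $P\times\delta_\infty\times q$, so the minimum exists. Mixing minimizers shows that $c$ is convex. Taking a convergent subsequence of minimizers shows that $c$ is jointly l.s.c. Consequently,
\[
\Phi(P,\mu)=\int c(P,Q(\cdot|x))\,\mu(dx)
\]
is affine in $\mu$ and convex in $P$. By Fatou's lemma it is l.s.c.\ in $P$.

\emph{Step 2: one source.} We claim that
\begin{equation}
\inf_P\Phi(P,\mu)\le H^*(\mu,Q). \label{eq:onesource}
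\end{equation}
Take a representation $(Z,\phi)$ for $\mu$ with $H_\mu(Y|Z)<\infty$. Let $p_z$ be the law of $\phi(X,z)$, which is purely atomic for almost every $z$. List its atoms and their masses in order of decreasing mass, breaking ties by position and padding with zero weights. This defines a Borel map $z\mapsto\kappa(z)\in\mathcal K$. Let $P$ be the law of $\kappa(Z)$.

For $\mu$-almost every $x$, the variable $\phi(x,Z)$ has law $Q(\cdot|x)$ and is almost surely an atom of $p_Z$. Together with $\kappa(Z)$ and the index of this atom, it defines a candidate $\gamma$. Hence
\[
c(P,Q(\cdot|x))\le\EE[-\log p_Z(\{\phi(x,Z)\})].
\]
Integration gives $\Phi(P,\mu)\le H_\mu(Y|Z)$, and \eqref{eq:onesource} follows.

\emph{Step 3: all sources.} Fix $\mu_1,\dots,\mu_r\in\cS$ and $\epsilon>0$. Let $A$ be the set of $a\in\mathbb R^r$ for which some $P$ satisfies $\Phi(P,\mu_i)\le a_i$ for all $i$. This set is convex and closed under increasing coordinates. It is nonempty, by \eqref{eq:onesource} applied to the uniform mixture of the $\mu_i$.

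Suppose that $(V+\epsilon,\dots,V+\epsilon)\notin A$. By separation, there is a probability vector $\lambda$ with $\lambda\cdot a\ge V+\epsilon$ for all $a\in A$. For $t\in(0,1)$, put $\lambda_i^t=(1-t)\lambda_i+t/r$. Applying \eqref{eq:onesource} to $\sum_i\lambda_i^t\mu_i$ gives a $P$ with $\sum_i\lambda^t_i\Phi(P,\mu_i)\le V+t$. The vector $(\Phi(P,\mu_i))_i$ is then finite and nonnegative, and it belongs to $A$. Thus $(1-t)(V+\epsilon)\le V+t$, which is false for small $t$.

The closed sets $\{P:\Phi(P,\mu)\le V+\epsilon\}$, indexed by $\mu\in\cS$ and $\epsilon>0$, therefore have the finite intersection property. Since $\cM(\mathcal K)$ is compact, some $P^*$ satisfies $\Phi(P^*,\mu)\le V$ for all $\mu\in\cS$.

\emph{Step 4: the encoder.} The pairs $(x,\gamma)$ for which $\gamma$ attains $c(P^*,Q(\cdot|x))$ form a Borel set with nonempty compact sections. Such a set has a Borel selector $x\mapsto\gamma_x$ \cite[Theorem 18.18]{kechris}. Let $p_m(x,\kappa)$ be jointly Borel densities of $\gamma_x(d\kappa\times\{m\}\times[0,1])$ with respect to $P^*$.

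Take $Z=(\kappa,U)$, with $\kappa\sim P^*$ and an independent uniform variable $U$. The encoder uses $U$ to draw $M$ from $(p_m(x,\kappa))_{m\in\mathbb N}$, and sends $1$ if these numbers do not sum to one. The decoder outputs $y_M$, or a fixed letter if $y_M\notin\cY$. The weights are those of $\kappa$.

If $c(P^*,Q(\cdot|x))<\infty$, then $\gamma_x$ gives no mass to $m=\infty$, so $(\kappa,M,y_M)\sim\gamma_x$. For each $\mu\in\cS$, this holds for $\mu$-almost every $x$. Hence the code represents $Q$ on $\cS$, and $L_\mu=\Phi(P^*,\mu)\le V$.

For convex $\cS$ we have $V=\bar H(\cS,Q)$. Then \eqref{eq:convex} follows from $H_\mu(Y|Z)\le L_\mu$ and \eqref{eq:sfrl}.

\section{Proof of Theorem \ref{th:tight}}\label{app:tight}

We use a channel that outputs a uniform element of its input set. Such a channel, and the majorization in Step 2, appear for a known source in \cite[Theorem 10]{li26}. Our additional ingredient is a hidden partition, which gives each source a cheap representation that a common map cannot exploit.

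Let $\cY=\{1,\dots,kn\}$, let $\cX$ be the set of its $n$-element subsets, and let $Q(\cdot|x)$ be uniform on $x$. For a partition $\pi$ of $\cY$ into $n$ blocks of size $k$, the source $\mu_\pi$ picks one uniform element from each block, independently. Let $\cS$ consist of all the $\mu_\pi$.

We have $I(\mu_\pi,Q)=\log(kn)-\log n=\log k$. If $Z$ is a uniform block of $\pi$ and $Y$ is the element of $X$ in that block, then $H(Y|Z)=\log k$. Hence $H^*(\mu_\pi,Q)=\log k$.

Now let $\pi$ be uniformly random. Fix a map $F:\cX\to\cY$ with $F(x)\in x$ for all $x$. Let $p_\pi$ be the law of $F(X)$ under $\mu_\pi$. Its mean $\bar p$ is the law of $F(X)$ under the uniform distribution $\bar\mu$ on $\cX$. For $\delta>0$, put $B=\{y:\bar p(y)>\delta\}$, so that $|B|\le1/\delta$.

\emph{Step 1: the large atoms of $p_\pi$ usually lie in $B$.} Given $\pi$, draw $X,X'$ independently from $\mu_\pi$. The unconditional law of $(X,X')$ and the law $\bar\mu\times\bar\mu$ are both invariant under permutations of $\cY$. The orbits are indexed by the overlap $s=|X\cap X'|$, so the density of the first law with respect to the second is the ratio of their overlap probabilities.

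Write $b(j;m)$ for the binomial probabilities with $m$ trials and success probability $1/k$. Under the first law, overlap $s$ has probability $b(s;n)$. Under the second, it has the hypergeometric probability
\[
\frac{b(s;n)\,b(n-s;kn-n)}{b(n;kn)} .
\]
The density is therefore $b(n;kn)/b(n-s;kn-n)$. In the denominator, $n-s$ differs from the binomial mean by $n/k-s$. For any $a>0$, the local de Moivre--Laplace theorem thus bounds the density by a constant $C(a,k)$ on $|s-n/k|\le a\sqrt n$, for all large $n$. By Chebyshev's inequality, the complement has probability at most $1/(4a^2)$ under the first law. Since $\sum_{y\notin B}\bar p(y)^2\le\delta$,
\begin{align*}
\EE\sum_{y\notin B}p_\pi(y)^2&=\PP\big(F(X)=F(X')\notin B\big)\\
&\le\frac1{4a^2}+C(a,k)\,\delta .
\end{align*}
Given $\eta\in(0,1/2)$, choose $a$ and then $\delta$ so that the right side is at most $\eta^3$. By Markov's inequality, $\max_{y\notin B}p_\pi(y)\le\eta$ with probability at least $1-\eta$.

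Two given points share a block with probability at most $1/n$. So, if also $n\ge1/(\delta^2\eta)$, the points of $B$ lie in distinct blocks with probability at least $1-\eta$. None of these choices of constants depends on $F$.

\emph{Step 2: majorization.} Suppose that both events of Step 1 occur. Since $F(X)\in X$, every set $A\subseteq\cY$ of size $j$ satisfies
\begin{align*}
p_\pi(A)&\le\mu_\pi(X\cap A\cap B\ne\emptyset)+j\eta\\
&\le1-(1-1/k)^j+j\eta .
\end{align*}
Let $G_\eta$ be the law on $\{1,2,\dots\}$ whose distribution function at $j$ is the minimum of this bound and $1$. That function is concave in $j$, so the masses of $G_\eta$ are nonincreasing and $G_\eta$ majorizes $p_\pi$. Schur concavity of entropy gives
\begin{equation}
\EE H(p_\pi)\ge(1-2\eta)H(G_\eta). \label{eq:major}
\end{equation}
As $\eta\to0$, $G_\eta$ converges pointwise to the geometric law with parameter $1/k$. By Fatou's lemma,
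\[
\liminf_{\eta\to0}H(G_\eta)\ge\log k+(k-1)\log\frac k{k-1}.
\]

\emph{Step 3: representations.} Let $(Z,\phi)$ represent $Q$ on $\cS$. Every $x$ has positive mass under some $\mu_\pi$, so almost surely $\phi(x,Z)\in x$ for all $x$. Apply \eqref{eq:major} to $F=\phi(\cdot,z)$ and integrate over $z$. The average of $H_{\mu_\pi}(Y|Z)$ over $\pi$, and hence its maximum, is at least $(1-2\eta)H(G_\eta)$. Taking $\eta$ small and $n$ large proves the stated inequality.

Finally, $(k-1)\log\frac{k}{k-1}\to\log e$ as $k\to\infty$, and Lemma \ref{lem:base} gives the matching upper bound on the price.

\section{Proof of Theorem \ref{th:infinite}}\label{app:infinite}

Let $Q$ flip each coordinate independently with probability $\alpha\in(0,1/2)$. Let $e_j$ be the $j$th unit vector, $e_0=0$, and $B=\{e_0,e_1,\dots\}$. Let $\cS$ consist of the sources supported on $u\oplus B$ for some $u\in\cX$. The set $B$ is compact, and $\cS$ is a continuous image of $\cX\times\cM(B)$. Thus $\cS$ is weakly compact.

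Put $\beta=\alpha/(1-\alpha)$. For $x\in u\oplus B$, we have $dQ(\cdot|x)/dQ(\cdot|u)\le1/\beta$. Rejection sampling from shared samples of $Q(\cdot|u)$ therefore stops at a geometric index with parameter $\beta$. Hence $\bar H(\cS,Q)\le h_b(\beta)/\beta$, which is at most $\epsilon$ when $\alpha$ is close to $1/2$.

Let $(Z,\phi)$ represent $Q$ on $\cS$. The class contains all point masses, so $\phi(x,Z)\sim Q(\cdot|x)$ for every $x$. Let $U$ be a sequence of fair bits independent of $Z$, and put $Y^{(j)}=\phi(U\oplus e_j,Z)$. We need two facts.

First, for $j\ge1$ and given $U$, the $j$th bits of $Y^{(j)}$ and $Y^{(0)}$ have laws $\mathrm{Bern}(\alpha)$ and $\mathrm{Bern}(1-\alpha)$ in some order. They therefore differ with probability at least $1-2\alpha$.

Second, for fixed $n$, the first $n$ bits of $Y^{(j)}$ and $Y^{(0)}$ agree with probability tending to one as $j\to\infty$. Indeed, for any $\eta>0$ there is an $m$ such that the first $n$ bits of $\phi(U,Z)$ equal a function of $(U_1,\dots,U_m,Z)$ outside an event of probability $\eta$. Since $(U\oplus e_j,Z)$ has the law of $(U,Z)$, the disagreement probability is at most $2\eta$ for $j>m$.

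We can thus choose $0=j_0<j_1<\cdots$ so that each of the following events $E_i$ has probability at least $c=(1-2\alpha)/2$. The event $E_i$ is that $Y^{(j_i)}$ agrees with $Y^{(0)}$ on the first $j_{i-1}$ bits and differs from it in bit $j_i$. If $E_i$ and $E_{i'}$ both occur and $i<i'$, then $Y^{(j_i)}$ and $Y^{(j_{i'})}$ differ in bit $j_i$.

Let $J$ have a law $\lambda$ on $\{1,2,\dots\}$ with positive masses and infinite entropy, and put $a_i=-\lambda_i\log\lambda_i$. Let $\mu_u\in\cS$ be the law of $X=u\oplus e_{j_J}$. For fixed $(u,z)$, let $A$ be the set of $i$ for which $E_i$ occurs. On the event $\{J\in A\}$, the output $\phi(X,z)$ determines $J$. Conditioning on the indicator of this event gives
\[
H(\phi(X,z))\ge\sum_{i\in A}\lambda_i\log\frac{\lambda(A)}{\lambda_i}\ge\sum_{i\in A}a_i-1 .
\]
Consequently,
\[
H_{\mu_u}(Y|Z)\ge\sum_i a_i\,\PP(E_i|U=u)-1 .
\]
Suppose that the sum is finite for every $u$. Since $\sum_i a_i=\infty$, the ratios
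\[
\frac{\sum_{i\le n}a_i\,\PP(E_i|U=u)}{\sum_{i\le n}a_i}\in[0,1]
\]
tend to zero for every $u$. Their means over $U$ are at least $c$, which contradicts bounded convergence. Hence $H_{\mu_u}(Y|Z)=\infty$ for some $u$.

\section{Proof of Theorem \ref{th:oneshot}}\label{app:oneshot}

Under any source, the output law of a code is absolutely continuous with respect to
\[
\nu=\sum_{m\ge1}2^{-m}\,\mathrm{Law}(g(m,Z)).
\]
Indeed, if $\nu(A)=0$, then almost surely no $g(m,Z)$ lies in $A$.

For an admissible one-shot code, let $Q(\cdot|x)$ be the law of $g(f(x,Z),Z)$. Then $Q\in\cL_d$, and
\[
H_\mu(M|Z)\ge H_\mu(Y|Z)\ge H^*(\mu,Q)\ge I(\mu,Q).
\]
This gives the first two inequalities in \eqref{eq:oneshot}. The last follows by applying Lemma \ref{lem:base} to each $Q\in\cL_d$ with $\bar I(\cS,Q)<\infty$.

For such a $Q$, the class $\{\mu^N:\mu\in\cS\}$ and the product kernel $Q^N$ form a dominated pair with mutual information $NI(\mu,Q)$. Lemma \ref{lem:base} then gives the bound on $R_N$.

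To see that $\log e$ cannot be lowered, take $\cS$ and $Q$ from Theorem \ref{th:tight}, with the constraint $\|P-P_X\otimes Q\|_{TV}\le0$. Then $R_H=\log k$ and $R_1\ge H^*(\cS,Q)$.

Finally, let $\cS$ be convex, and let $Q\in\cL$ satisfy $\bar I(\cS,Q)<\infty$. Theorem \ref{th:convex} provides a code that represents $Q$ on $\cS$ with rate at most $\bar H(\cS,Q)$. Its output laws are dominated, so $Q\in\cL_d$. Hence $\bar R_d=\bar R$ and $R_1\le R_H$.

\section{Proof of Theorem \ref{th:asym}}\label{app:asym}

\emph{Converse.} Take an admissible $N$-block code of finite rate. Let $K^i$ be the kernel from $X^N$ to $Y_i$ defined by the code, with $X_i$ as its first argument and the other $k=N-1$ letters as its second. This kernel does not depend on $\mu$. Under $\mu\in\cS$, the pair $(X_i,Y_i)$ has law $\mu\otimes K^i_\mu\in\cC$. Since $X^N$ is independent of $Z$ and has independent letters,
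\[
H_\mu(M|Z)\ge I(X^N;Y^N)\ge\sum_{i=1}^N I(\mu,K^i_\mu).
\]
Also $I(X^N;Y_i)\le I(X^N;Y^N)<\infty$, so each $K^i$ is feasible. Taking $T=N$ in \eqref{eq:rad} gives $R_N\ge\Rad$.

\emph{Averaging a feasible kernel.} Let $K$ be feasible, let $X\sim\mu\in\cS$, and let $W_1,\dots,W_n\sim\mu^k$, all independent. Draw $Y$ from
\begin{equation}
\frac1n\sum_{j=1}^n K(\cdot|X,W_j). \label{eq:average}
\end{equation}
For every $n$, the pair $(X,Y)$ has law exactly $\mu\otimes K_\mu$. We bound $I(W^n;Y|X)$ by the usual soft-covering argument (cf.\ \cite{hayashi}).

By feasibility, the density
\[
\Lambda(x,w,y)=\frac{dK(\cdot|x,w)}{dK_\mu(\cdot|x)}(y)
\]
exists for almost every $(x,w)$. Its integral against $\mu^k(dw)$ equals $1$ for almost every $(x,y)$. By symmetry, we may assume in the expectations below that $Y$ is drawn from $K(\cdot|X,W_1)$. Jensen's inequality over $W_2,\dots,W_n$ then gives
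\begin{align*}
I(W^n;Y|X)&=\EE\log\frac1n\sum_{j=1}^n\Lambda(X,W_j,Y)\\
&\le\EE\log\Big(1+\frac{\Lambda(X,W_1,Y)}n\Big).
\end{align*}
The last expression is finite for $n=1$, because $I(\mu^{k+1},K)<\infty$. By dominated convergence, it tends to zero for each $\mu$. If $\cY$ is finite, then
\[
\EE\Lambda(X,W_1,Y)=\EE\sum_y\frac{K(y|X,W_1)^2}{K_\mu(y|X)}\le|\cY|,
\]
with $0/0=0$, so the bound is at most $\log(1+|\cY|/n)$. Under either hypothesis of the theorem, therefore,
\begin{equation}
\lim_{n\to\infty}\ \sup_{\mu\in\cS}I(W^n;Y|X)=0. \label{eq:uniform}
\end{equation}

\emph{Achievability.} We may assume that $\Rad<\infty$. Fix feasible kernels $K^1,\dots,K^T$ for which the supremum $\rho$ in \eqref{eq:rad} is finite. Let $\Delta_n$ be the largest of the corresponding $T$ suprema in \eqref{eq:uniform}. Fix $n$, and let $N>nk$.

We define a kernel from $X^N$ to $Y^N$. For each $i$, split the $nk$ letters that cyclically follow $X_i$ into $W_1,\dots,W_n$. Draw $Y_i$ from \eqref{eq:average} with $K=K^t$, where $t\equiv i\pmod T$. These draws are conditionally independent given $X^N$.

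Each pair $(X_i,Y_i)$ has law $\mu\otimes K_\mu^t\in\cC$. By the chain rule, $I(X^N;Y_i)\le I(\mu,K^t_\mu)+\Delta_n$. Each $t$ is used at most $N/T+1$ times, so conditional independence gives
\[
I(X^N;Y^N)\le\sum_{i=1}^N I(X^N;Y_i)\le(N+T)(\rho+\Delta_n).
\]
The output laws of this kernel on the class $\{\mu^N:\mu\in\cS\}$ are dominated, because $\cS$ or $\cY$ is finite. Lemma \ref{lem:base} yields an admissible code, and
\[
R_N\le\frac1N\,\psi\big((N+T)(\rho+\Delta_n)\big).
\]
Letting $N\to\infty$, then $n\to\infty$, and then minimizing over the kernels gives $\limsup_N R_N\le\Rad$.

\section{Proof of Theorem \ref{th:single}}\label{app:single}

By Theorem \ref{th:asym}, it suffices to compute $\Rad$. Every feasible $K$ has $I(\mu,K_\mu)\ge R(\mu)$ for $\mu\in\cS$, so $\Rad\ge\sup_{\mu\in\cS}R(\mu)$.

We first show that $R$ is continuous on $\cM(\cX)$. The set $\cC$ is compact and mutual information is continuous. Hence $R(\mu)$ is attained by some $P_\mu=\mu\otimes Q_\mu\in\cC$, and $R$ is l.s.c. For upper semicontinuity we use the standard argument on a polytope (cf.\ \cite{gkr}). If $\mu_j\to\mu$, we can write $\mu_j=(1-t_j)\mu+t_j\sigma_j$ with $\sigma_j\in\cM(\cX)$ and $t_j\to0$. The laws $(1-t_j)P_\mu+t_jP_{\sigma_j}$ lie in $\cC$, have first marginals $\mu_j$, and converge to $P_\mu$. Thus $\limsup_j R(\mu_j)\le R(\mu)$.

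Now let $\tau$ be the empirical distribution of $(x,w)\in\cX^{k+1}$, and define $K(\cdot|x,w)=Q_\tau(\cdot|x)$. Under an i.i.d.\ source $\mu$, exchangeability shows that $X$ has conditional law $\tau$ given $\tau$. So $(X,Y)$ has conditional law $P_\tau$, and convexity gives
\[
\mu\otimes K_\mu=\EE_\mu[P_\tau]\in\cC .
\]
Hence $K$ is feasible. Moreover,
\begin{align*}
I(\mu,K_\mu)&\le I(X;\tau)+I(X;Y|\tau)\\
&=H(\mu)-\EE_\mu H(\tau)+\EE_\mu R(\tau).
\end{align*}
The functions $H$ and $R$ are bounded and uniformly continuous on $\cM(\cX)$, and $\EE_\mu\|\tau-\mu\|_2^2\le1/(k+1)$. As $k\to\infty$, the right side therefore converges to $R(\mu)$ uniformly in $\mu$. This gives $\Rad\le\sup_{\mu\in\cS}R(\mu)$.

\end{document}
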